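# Exact separation over erasure channels, and its failure for smooth systems in Lure form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square exponential stabilization of a globally Lipschitz discrete-time plant by finite-gain output feedback over two independent, acknowledged Bernoulli erasure channels. For three classes of plants we prove a separation principle that is necessary as well as sufficient: the plant can be stabilized if and only if it is stabilizable by state feedback over the input channel and zero-state detectable over the output channel. No observer has to exist. The classes are analytic plants definable in $\mathbb R_{\mathrm{an,exp}}$, observable Lure plants that are asymptotically linear at zero and at infinity, and generic Lure plants that are asymptotically piecewise linear there. The feasible arrival probabilities then form a rectangle, which we compute in closed form for minimal, nonresonant, single-loop plants of the second class. We also show that smoothness is not enough for separation. Among smooth multi-loop Lure plants, the feasible set can approximate any region that is monotone in the two probabilities.

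## I. Introduction

For a linear plant with acknowledged packet losses, the sensor link and the actuator link can be treated one at a time [2], [3]. With a single input, the critical probability of the actuator link is set by the product of the unstable eigenvalues [4]. That of the sensor link [5] is set by the spectral radius, unless two eigenvalues have a root of unity as their ratio [6]. For nonlinear plants, necessary conditions in terms of Lyapunov exponents are known for observation [7] and for incremental stabilization [8]. Sufficient conditions follow from emulation [9]. Diwadkar, Dasgupta and Vaidya [1] treated Lure systems with erasures on both links. They gave one sufficient Riccati condition for each link and proved that a stabilizing Lipschitz feedback can be combined with a mean square convergent observer. Recent nonlinear separation theorems for lossless links, such as [10], also start from an observer.

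These results do not identify the channel pairs over which a given nonlinear plant can be stabilized. Nor do they say whether the decoupling in [1] belongs to the problem or only to the observer-based design. Can a better sensor link make up for a worse actuator link?

This paper gives three answers, all for globally Lipschitz plants. Theorem 7 shows that, for the three classes above and finite-gain controllers, the links decouple exactly. Theorem 13 shows that, for the two Lure classes with a controllable linear part, the thresholds depend only on the nonlinearity at zero and at infinity. Theorem 14 shows that for general smooth Lure plants the two links can be traded in an essentially arbitrary way. For example, one such plant can be stabilized at arrival probabilities $(0.01,0.99)$ and $(0.99,0.01)$, but not at $(0.98,0.98)$.

The closest predecessor of Theorem 7 is Sontag's characterization of output regulation of analytic systems by asymptotic controllability and zero-detectability [11]. Without losses one can identify the state first and control it afterwards. With losses, the growth of the state during identification can destroy the second moment. Coupled conditions on the two links are known for Gaussian channels of finite capacity [12], whereas our packets carry exact real vectors.

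Several ideas in the proofs come from earlier work. Acting on a hypothesis until it is refuted is familiar from supervisory control [13] and consistent model chasing [14]. We count refutations by a zero-precision eluder dimension [15]. Our bound on it is in the spirit of Seidenberg's bound on ascending chains [16] and of density theorems for Noetherian dynamics [17]. Approximation at zero and at infinity is used as in [18].

Section II fixes the model. Section III states and proves the theorems. Section IV contains examples, and Section V concludes.

## II. Preliminaries

Consider the plant
$$x_{t+1}=f(x_t,\gamma_tu_t)+d_t,\qquad y_t=h(x_t)+n_t,\qquad \tilde y_t=\xi_ty_t, \tag{1}$$
with state $x_t\in\mathbb R^N$. The disturbances $d_t,n_t$ are zero unless stated otherwise. The plant is in *Lure form* if
$$f(x,v)=Ax-B\phi(Cx)+Bv,\qquad h(x)=Cx,\qquad \phi:\mathbb R^M\to\mathbb R^M .$$

**Assumption 1.** The maps $f$ and $h$ (and $\phi$) vanish at the origin and are globally Lipschitz. We fix $L\ge1$ such that $h$ is $L$-Lipschitz and $f$ is $L$-Lipschitz in each argument.

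**Assumption 2.** All $\gamma_t,\xi_t\in\{0,1\}$ are independent, with $\mathrm{Prob}\{\gamma_t=1\}=p$ and $\mathrm{Prob}\{\xi_t=1\}=q$, where $0<p,q<1$. A controller computes $u_t$ from $\xi_0^t$, $\tilde y_0^t$, $\gamma_0^{t-1}$ and finitely many private coin tosses.

**Definition 3.** A controller has *finite gain* if $|u_t|\le G_t\max_{s\le t}|\tilde y_s|$ for some finite constants $G_t$. It is *stabilizing* if there are $K_0<\infty$ and $\beta\in(0,1)$ such that
$$E|x_t|^2\le K_0\beta^t|x_0|^2+K_0\sum_{s<t}\beta^{t-s}\big(|d_s|^2+|n_s|^2\big) \tag{2}$$
for all $x_0$ and $t$ when $d=n=0$. It is *robustly stabilizing* if (2) holds for all sequences $d,n$. We write $\mathcal R$ for the set of $(p,q)$ at which a finite-gain stabilizing controller exists.

**Remark 4.** Every Lipschitz dynamic controller with equilibrium zero, started there, has finite gain. This includes the controller of [1]. The stability bound in [1] is required for almost every $x_0$, which is equivalent to ours for continuous controllers. A controller can discard packets at random, so $\mathcal R$ is monotone in $p$ and in $q$.

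Let $F=f(\cdot,0)$. The number of visible samples along the free motion from $x$ is
$$\nu_{\ell,\varepsilon}(x)=\#\{0\le t<\ell:\ |h(F^tx)|>\varepsilon|x|\}.$$

**Definition 5.** Condition $S(p)$, *state feedback stabilizability*, holds if there are $\ell\ge1$, $c<1$ and $G\ge1$ with the following property. For each $x_0=x$ there is a policy $\pi_x$, which gives $u_t$ for $t<\ell$ as a function of $\gamma_0^{t-1}$, such that
$$|u_t|\le G|x|,\qquad E|x_\ell|^2\le c|x|^2. \tag{3}$$
Condition $D(q)$, *zero-state detectability*, holds if there are $\ell\ge1$, $c<1$ and $\varepsilon>0$ such that
$$(1-q)^{\nu_{\ell,\varepsilon}(x)}\,|F^\ell x|^2\le c|x|^2\qquad\text{for all }x. \tag{4}$$
Let $p_c=\inf\{p:S(p)\}$ and $q_c=\inf\{q:D(q)\}$, with $\inf\emptyset=1$.

The plant at scale $a>0$ is $f_a(x,v)=f(ax,av)/a$, $h_a(x)=h(ax)/a$, and similarly for $\phi_a$. Pointwise limits as $a\to0$ and $a\to\infty$, when they exist, are the *limit plants*, with subscripts $0$ and $\infty$. By Assumption 1 the convergence is uniform on compact sets.

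A map is *tame* if it is definable in $\mathbb R_{\mathrm{an,exp}}$. This covers all maps built from polynomials, roots, $\exp$, $\log$ and $\arctan$ by arithmetic and composition. We use the following form of analytic cell decomposition [19]:

> The members of a definable family of subsets of $\mathbb R^N$ can be partitioned into a uniformly bounded number of connected analytic submanifolds, called cells, drawn from one definable family.

**Definition 6.** We consider three classes of plants.

- **(An)** The maps $f$ and $h$ are real analytic and tame.
- **(Lin)** The plant is in Lure form, $(A,C)$ is observable, and $\phi_0,\phi_\infty$ exist and are linear.
- **(PL)** The plant is in Lure form, and $\phi_0,\phi_\infty$ exist and are piecewise linear: their values at each $y$ lie in $\{\Gamma_1y,\dots,\Gamma_\mu y\}$ for fixed matrices $\Gamma_i$. Moreover $(A,B,C)$ is *generic* in the following sense. Let $C_1$ be the first row of $C$. For every sequence $i_0,i_1,\dots$ and any $N$ distinct times $t$, the rows $C_1(A-B\Gamma_{i_{t-1}}C)\cdots(A-B\Gamma_{i_0}C)$ are independent.

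For a given $\phi$, almost every $(A,B,C)$ is generic. Indeed, genericity excludes the zeros of countably many polynomials. None vanishes identically, since $B=0$, $A=\mathrm{diag}(1,\dots,N)$, $C_1=(1,\dots,1)$ gives generalized Vandermonde determinants. A constant sequence $i_t$ shows that genericity implies observability of $(A,C)$.

Class (An) contains networks with tanh, sigmoid or softplus units. Class (Lin) allows saturations, dead zones and sinusoids. Class (PL) allows ReLU networks.

Given applied inputs $v_0,v_1,\dots$, let $\Phi_t(z)$ be the disturbance-free state at time $t$ starting from $z$, and let $\Psi_t=h\circ\Phi_t$. For a Lure plant with $(A,C)$ observable,
$$|z-z'|\le\kappa_0\max_{t<N}|\Psi_t(z)-\Psi_t(z')|, \tag{5}$$
with $\kappa_0$ independent of the inputs. This holds because $\Psi_t(z)-\Psi_t(z')-CA^t(z-z')$ is bounded by a constant times the earlier output differences.

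## III. Main Results

**Theorem 7 (exact separation).** Let Assumptions 1 and 2 hold, and let the plant belong to (An), (Lin) or (PL). Then $(p,q)\in\mathcal R$ if and only if $S(p)$ and $D(q)$ hold. Thus
$$\mathcal R=(p_c,1)\times(q_c,1).$$
In classes (Lin) and (PL) the controller can be chosen robustly stabilizing. The same is true in (An) if the limit plant at infinity exists and is linear.

Condition $D(q)$ compares each free motion with the zero motion only. It does not ask that two nonzero motions be distinguishable, so it need not provide an observer. Our controller instead picks a small state that explains the data and steers that hypothesis toward zero. While the hypothesis survives, the received outputs shrink, and $D(q)$ makes the true state shrink too. Each refutation costs a constant factor. The key fact is that only $o(T)$ refutations can occur in $T$ steps, whatever the inputs and the erasures.

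The proof has four steps.

1. Lemma 8 proves necessity.
2. Lemma 10 bounds the number of refutations.
3. Lemma 11 bounds the state in terms of that number.
4. Lemma 12 handles states that are neither very small nor very large.

**Lemma 8.** Under Assumptions 1 and 2 alone:

(a) $S(p)$ holds exactly for $p>p_c$, and $D(q)$ exactly for $q>q_c$.

(b) If either condition holds with horizon $\ell$, it holds with $c=1/4$ on every sufficiently large multiple of $\ell$.

(c) If $(p,q)\in\mathcal R$, then $S(p)$ and $D(q)$ hold.

*Proof.* (a) Both conditions are open in the probability, since $c<1$, there are finitely many erasure patterns, and $|x_\ell|/|x|$ is bounded. Monotonicity of $D$ is clear. For $S$, discard packets at random and then fix, for each $x$, the best outcome of the coins.

(b) For $S$, concatenate policies. For $D$, iterating (4) gives, for all large $k$,
$$(1-q)^{\sum_{j<k}\nu_{\ell,\varepsilon}(F^{j\ell}x)}\,|F^{k\ell}x|^2\le\tfrac14|x|^2\qquad\text{for all }x. \tag{6}$$
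This implies (4) with horizon $k\ell$, $c=1/4$ and $\varepsilon'=\varepsilon L^{-k\ell}/2$. If $|F^{k\ell}x|\le|x|/2$ there is nothing to prove. Otherwise $|F^{j\ell}x|>L^{-k\ell}|x|/2$ for all $j\le k$, so $\nu_{k\ell,\varepsilon'}(x)$ is at least the exponent in (6).

(c) Choose $\ell$ with $E|x_\ell|^2\le|x|^2/16$ for all $x_0=x$. Finite gain bounds the first $\ell$ inputs by a constant times $|x|$. Fixing the best outcome of $\xi$ and the coins gives (3).

Next consider the event that all samples counted by $\nu=\nu_{\ell,\varepsilon}(x)$ are erased. It has probability $(1-q)^\nu$. On it, $|\tilde y_t|\le\varepsilon|x|+L|x_t-F^tx|$ for $t<\ell$. Finite gain and induction give $|x_\ell-F^\ell x|\le\kappa\varepsilon|x|$, with $\kappa$ independent of $x$ and $\varepsilon$. Hence
$$(1-q)^{\nu/2}|F^\ell x|\le(\tfrac14+\kappa\varepsilon)|x|,$$
which is (4) for small $\varepsilon$. ∎

**Definition 9.** A *chain* of length $k$ consists of an input sequence, times $0\le t_1<\dots<t_k$, and states $x,z^1,\dots,z^k$ such that, for every $i$,
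$$\Psi_{t_j}(z^i)=\Psi_{t_j}(x)\ \ (j<i),\qquad \Psi_{t_i}(z^i)\ne\Psi_{t_i}(x).$$
Let $\sigma(T)$ be the greatest length of a chain with $t_k<T$. Rescaling the plant does not change $\sigma$.

**Lemma 10.** For a linear plant, $\sigma(T)\le N$. For a plant in (An), and for the limit plants of a plant in (PL), $\sigma(T)=o(T)$.

*Proof.* A chain defines the sets
$$Z_i=\{z:\Psi_{t_j}(z)=\Psi_{t_j}(x)\text{ for all }j\le i\},\qquad \mathbb R^N=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_k\ni x .$$
For a linear plant these are affine subspaces, so $k\le N$.

*Reduction to dense chains.* For an integer $w\ge1$, call a chain *$w$-dense* if $t_i<iw$ for all $i$. It suffices to show that $w$-dense chains have length at most some $K(w)$.

To see this, take any chain with $t_k<T$ and let $j$ maximize $t_j-jw$. Then $t_i-t_j\le(i-j)w$ for $i\ge j$. The part of the chain from index $j$ on, restarted at time $t_j$, is therefore $w$-dense, and $k-j+1\le K(w)$. Also $t_j-jw\ge t_1-w\ge-w$, so $j-1\le T/w$. Thus $\sigma(T)\le T/w+K(w)$ for every $w$.

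*Piecewise linear limits.* Take a $w$-dense chain with $k\ge N$. Every $z\in Z_N$ follows one of $\mu^{Nw}$ sequences of linear pieces during the first $Nw$ steps. By genericity, each sequence admits at most one such $z$. Hence $Z_N$ has at most $\mu^{Nw}$ points, and $k\le N+\mu^{Nw}$.

*Class (An).* We construct partitions $\mathcal C_i$ of $Z_i$ into cells. The cells of $\mathcal C_i$ will belong to a definable family $\mathcal D_i$ and will number at most $N_i$, where $\mathcal D_i$ and $N_i$ are the same for all $w$-dense chains.

Start with $\mathcal C_0=\{\mathbb R^N\}$. Keep each cell of $\mathcal C_{i-1}$ that lies in $Z_i$. Replace every other cell $Q$ by a cell decomposition of
$$Q\cap\{z:\Psi_{t_i}(z)=\Psi_{t_i}(x)\}. \tag{7}$$
As $Q\in\mathcal D_{i-1}$, the time $t_i<iw$, the inputs and the output value vary, the sets (7) form a definable family. Analytic cell decomposition therefore supplies $\mathcal D_i$ and $N_i$.

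The set (7) is a proper analytic subset of the connected analytic manifold $Q$, so it has empty interior in $Q$. Its cells have smaller dimension than $Q$. At least one cell is replaced, namely the one containing $z^i$. List the numbers of cells of $\mathcal C_i$ in dimensions $N,N-1,\dots,0$. This vector decreases strictly in lexicographic order with $i$, and its entries are at most $N_i$.

Finite sequences of vectors with these two properties form a finitely branching tree. The tree has no infinite branch, because the lexicographic order is a well-order. By König's lemma it is finite, and its height gives $K(w)$. ∎

We now define the controller. Assume $S(p)$ and $D(q)$. By Lemma 8(b), they hold with $c=1/4$ and a common $\ell\ge N$. The parameters are an integer $J$, a number $\alpha\in(0,1/4]$ and a number $\eta\in[0,1]$. The controller is restarted every $T=J\ell$ steps, so we describe one block.

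Stage $j$ consists of the times $j\ell\le t<(j+1)\ell$. The maps $\Phi_t,\Psi_t$ refer to the inputs actually applied, which the controller knows from the acknowledgements. Put
$$Y_j=\max_{t<j\ell}|\tilde y_t|,\qquad m_j(z)=\max_{t<j\ell}\xi_t\,|y_t-\Psi_t(z)|,$$
with $Y_0=m_0=0$. Each stage is either *idle* or *active* with a hypothesis $z$ about the initial state.

1. If stage $j-1$ was active and raised no alarm, stage $j$ is active with the same hypothesis.
2. Otherwise, choose $z$ minimizing the coercive function
$$|\Phi_{j\ell}(z)|+\alpha|z|+m_j(z)/\eta. \tag{8}$$
If $\alpha|\Phi_{j\ell}(z)|\le Y_j$, stage $j$ is active with hypothesis $z$. If not, it is idle. For $\eta=0$ the last term of (8) means the constraint $m_j(z)=0$, and the stage is idle if this is infeasible.
3. An idle stage applies $u=0$. An active stage applies the policy $\pi_{\Phi_{j\ell}(z)}$. It raises an *alarm* if a sample received during it satisfies $|y_t-\Psi_t(z)|>\alpha Y_{j+1}$.

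Call an alarm *significant* if $Y_{j+1}>\alpha^2$. Let $k$ be the number of significant alarms in the block.

Let $a=|x_0|>0$ and $\delta=\alpha\eta/((T+1)L^T)$. Call the disturbances *small* if $|d_t|+|n_t|\le\delta a$ throughout the block. Assumption 1 then gives
$$|x_t-\Phi_t(x_0)|\le\alpha\eta a\ \ (t\le T),\qquad |y_t-\Psi_t(x_0)|\le\alpha\eta a\ \ (t<T). \tag{9}$$

**Lemma 11.** This controller has finite gain. There is $\theta\in(0,1)$, independent of $J$, such that for every $J$ one can choose $\alpha$ with the following property. For all $\eta\in[0,1]$, all $x_0\ne0$ and all small disturbances,
$$E\big[\theta^{2k+1}|\Phi_T(x_0)|^2\big]\le2(3/4)^J|x_0|^2. \tag{10}$$

*Proof.* Put $a_j=|\Phi_{j\ell}(x_0)|$. Put $b_j=|\Phi_{j\ell}(z)|$ in an active stage and $b_j=0$ in an idle one. For the analysis, apply rules 1 and 2 also at $j=J$.

Let $\Lambda=\ell GL^{\ell+1}$. The inputs in stage $j$ are at most $Gb_j$. A disturbance-free trajectory that enters the stage with norm $s$ has states and outputs of norm at most $\Lambda(s+b_j)$. These differ from those of its free motion by at most $\Lambda b_j$. A new hypothesis has $b_j\le Y_j/\alpha$, and a retained one has $b_{j+1}\le2\Lambda b_j$. This proves finite gain.

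The rules are invariant under scaling, so we pass to the plant at scale $a$ and take $|x_0|=1$. Comparing the minimizer of (8) with $x_0$ and using (9), we get
$$|\Phi_{j\ell}(z)|+\alpha|z|+m_j(z)/\eta\le a_j+2\alpha. \tag{11}$$
Consequently
$$a_{j+1}\le\Lambda(a_j+b_j),\qquad b_{j+1}\le\max\{2\Lambda b_j,\ a_{j+1}+2\alpha\}. \tag{12}$$
Also $a_0=1$ and $b_0=0$. So $a_j+2$, $b_j$ and $Y_j$ are bounded in the block by a number $H=H(J)$ that does not depend on $\alpha$ or $\eta$. Write $\bar\alpha=2\alpha H$.

Call stage $j$ *quiet* if one of the following holds, and *loud* otherwise.

- It is active and raises no alarm. Its received samples are then at most $2\Lambda b_j+\alpha H$.
- It is idle and so is stage $j+1$. Then $Y_{j+1}\le\alpha H$ by rule 2 and (11).
- $Y_{j+1}\le\alpha^2$.

Let $I_j$ be the indicator that stage $j$ is quiet, and let $E_j$ denote expectation given the channel variables before it. After a quiet stage, either the hypothesis is retained or $b_{j+1}\le\alpha$. By (3),
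$$E_j[I_jb_{j+1}^2]\le\tfrac14b_j^2+\bar\alpha^2. \tag{13}$$

Let $\bar x=\Phi_{j\ell}(x_0)$. In a quiet stage, the free motion from $\bar x$ has output at most $3\Lambda b_j+\bar\alpha$ at every reception time. Suppose first that $3\Lambda b_j+\bar\alpha\le\varepsilon a_j$. Then the stage can be quiet only if all samples counted by $\nu_{\ell,\varepsilon}(\bar x)$ are erased. Since $a_{j+1}\le|F^\ell\bar x|+\Lambda b_j$, inequality (4) gives
$$E_j[I_ja_{j+1}^2]\le\tfrac12a_j^2+2\Lambda^2b_j^2 .$$
In the opposite case, (12) bounds $a_{j+1}$ by a constant times $b_j+\bar\alpha$. In both cases
$$E_j[I_ja_{j+1}^2]\le\tfrac12a_j^2+\kappa_1(b_j^2+\bar\alpha^2), \tag{14}$$
where $\kappa_1$ depends only on $\Lambda$ and $\varepsilon$.

Set $U_j=a_j^2+4\kappa_1b_j^2$. From (12)–(14),
$$E_j[I_jU_{j+1}]\le\tfrac12U_j+5\kappa_1\bar\alpha^2,\qquad U_{j+1}\le\kappa_2(U_j+\bar\alpha^2),$$
with $\kappa_2\ge1$ depending only on $\Lambda$ and $\varepsilon$. Let $\theta=1/(4\kappa_2)$, and let $\lambda_j$ count the loud stages before stage $j$. Then
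$$E[\theta^{\lambda_{j+1}}U_{j+1}]\le\tfrac34E[\theta^{\lambda_j}U_j]+(5\kappa_1+1)\bar\alpha^2 .$$
As $U_0=1$, a small $\alpha$ gives $E[\theta^{\lambda_J}U_J]\le2(3/4)^J$.

A loud stage either raises a significant alarm or is an idle stage followed by an active one. Between two loud stages of the second kind there is an alarm, and it is significant because $Y_j$ is nondecreasing. Hence $\lambda_J\le2k+1$, and (10) follows. ∎

**Lemma 12.** Let $0<r<R$, $H\ge1$ and $c_0\in(0,1)$. There are $\beta<1$ and a function $V$, with $V(s)/s$ bounded between two positive constants, for which the following holds. Let $a>0$ and let $X$ be a random variable with $0\le X\le Ha$. Suppose that either

(i) $EX^2\le a^2/2$, or

(ii) $r\le a\le R$ and $\mathrm{Prob}\{X\le a/2\}\ge c_0$.

Then $EV(X^2)\le\beta V(a^2)$.

*Proof.* Take $V(s)=1-e^{-Ks}+\kappa s$, where $c_0e^{3Kr^2/4}\ge2$ and $0<\kappa\le e^{-KR^2}/((H^2+1)R^2)$. Write $s=a^2$. In case (i), concavity gives $V(s)-EV(X^2)\ge\kappa s/2$. In case (ii),
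$$V(s)-EV(X^2)\ge c_0e^{-Ks/4}-e^{-Ks}-\kappa H^2s\ge e^{-KR^2}-\kappa H^2R^2\ge\kappa s .$$
The claim follows since $\kappa s\le V(s)\le(K+\kappa)s$. ∎

*Proof of Theorem 7.* By Lemma 8, only sufficiency remains. Assume $S(p)$ and $D(q)$. For the $i$th significant alarm of a block, let $z^i$ be the hypothesis and $t_i$ an offending time. The hypothesis $z^i$ was chosen after $t_1,\dots,t_{i-1}$.

*Class (An) without disturbances.* Take $\eta=0$. Then $x_0,z^1,\dots,z^k$ form a chain, so $k\le\sigma(T)$. By (10),
$$E|x_T|^2\le2\,\theta^{-2\sigma(J\ell)-1}(3/4)^J|x_0|^2 .$$
By Lemma 10 the factor is below $1/2$ for large $J$. Finite gain bounds the growth inside a block, so the controller is stabilizing.

*Classes (Lin) and (PL).* Let $\sigma^*(T)$ be the maximum of $1$ and the values of $\sigma(T)$ for the two limit plants. By Lemma 10 we can fix $J$, and then $\alpha$, so that (10) holds and
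$$2\,\theta^{-2\sigma^*(T)-1}(3/4)^J\le q^N/32 . \tag{15}$$
Suppose the disturbances are small, and normalize $|x_0|=1$ as before. The inputs are at most $GH$, and $|z^i|\le H/\alpha$ by (11). For $0<\eta\le\alpha^2/2$, (9) and (11) give
$$|\Psi_{t_j}(z^i)-\Psi_{t_j}(x_0)|\le2\eta H\ \ (j<i),\qquad |\Psi_{t_i}(z^i)-\Psi_{t_i}(x_0)|\ge\alpha^3/2 . \tag{16}$$

There are $0<r<R$ such that $k\le\sigma^*(T)$ whenever $\eta$ is small enough and $a\notin[r,R]$. Otherwise we would find configurations (16) of length $\sigma^*(T)+1$ with $\eta\to0$ and with $a\to0$ or $a\to\infty$. Their inputs and states are bounded, and there are finitely many choices of times. A subsequence would converge to a chain of that length for a limit plant, which is impossible.

For arbitrary $a$, let $\Omega$ be the event that the first $N$ samples arrive. On $\Omega$, by (5), (9) and (11), every hypothesis chosen after stage $0$ lies within $2\kappa_0\eta H$ of $x_0$. Fix $\eta>0$ so small that, in addition, $2\kappa_0\eta HL^T<\alpha^3/2$. By (16) no such hypothesis raises a significant alarm. Hence $k\le1$ on $\Omega$.

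By (9), $|x_T|\le a_J+1/4\le H$. For $a\notin[r,R]$, (10) and (15) give $Ea_J^2\le1/32$, so $E|x_T|^2\le1/2$. For every $a$ they give $E[a_J^2\mathbf 1_\Omega]\le q^N/32$. Since $\mathrm{Prob}\,\Omega=q^N$, Markov's inequality yields $\mathrm{Prob}\{|x_T|\le1/2\}\ge q^N/2$. In the original units, Lemma 12 therefore applies to $X=|x_T|$.

If the disturbances are not small, finite gain bounds $|x_T|$ by a constant times their maximum. So in all cases
$$EV(|x_T|^2)\le\beta V(|x_0|^2)+\mathrm{const}\cdot\sum_{t<T}\big(|d_t|^2+|n_t|^2\big).$$
Iterating over blocks gives (2).

*Class (An) with a linear limit at infinity.* The limit plant at zero is the linearization. Take $\sigma^*=\max\{N,\sigma\}$ and repeat the compactness argument, allowing $a$ to converge to any point of $[0,\infty]$. For small $\eta$ it gives $k\le\sigma^*(T)$ at every scale. Thus $E|x_T|^2\le|x_0|^2/2$ under small disturbances, and (2) follows as above. ∎

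### A. Explicit thresholds for systems in Lure form

For $*\in\{0,\infty\}$ let $\rho_*=\lim_t\sup_{|x|=1}|F_*^tx|^{1/t}$. In class (Lin) we have $F_*x=A_*x$, and $\rho_*$ is the spectral radius of $A_*$. A matrix is *nonresonant* if no ratio of two distinct eigenvalues is a root of unity. We write $\mathcal M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$.

**Theorem 13.** Under Assumptions 1 and 2, let the plant belong to (Lin) or (PL), with $(A,B)$ controllable.

(a) Each of $p_c$ and $q_c$ is the larger of its values for the two limit plants.

(b) In class (PL), and in class (Lin) with $A_0,A_\infty$ nonresonant,
$$q_c=1-\max\{1,\rho_0,\rho_\infty\}^{-2}.$$

(c) In class (Lin) with $M=1$,
$$p_c=1-\max\{\mathcal M(A_0),\mathcal M(A_\infty)\}^{-2}.$$

*Proof.* (a) Both conditions pass to the limit plants. For $S$, the rescaled policies $\pi_{ax}/a$ are bounded finite lists of vectors, so a subsequence converges. For $D$, once $a$ is close to its limit, every sample visible at level $\varepsilon$ from $ax$ is visible at level $\varepsilon/2$ from $x$ in the limit plant.

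Conversely, suppose both limit plants satisfy one of the conditions. Take $c=1/4$ and a common $\ell\ge N$. By uniform convergence, the plant satisfies the corresponding inequality (3) or (4), with $c=1/2$ and a smaller $\varepsilon$, whenever $|x|$ is outside some interval $[r,R]$.

For $S$ and $|x|\in[r,R]$, use the open-loop inputs that cancel $\phi$ and reach zero in $N$ steps if no packet is lost. They are bounded by a constant times $|x|$ and succeed with probability at least $p^N$. Lemma 12 and concatenation give $S(p)$.

For $D$, decrease $\varepsilon$ so that $\nu_{\ell,\varepsilon}(x)\ge1$ for all $x\ne0$, which is possible by (5). Consider the Markov chain that moves from $x$ to $F^\ell x$ with probability $(1-q)^{\nu_{\ell,\varepsilon}(x)}$, and to zero otherwise. Lemma 12 applies with $c_0=q$, so its second moment decays exponentially, uniformly relative to $|x|^2$. This gives (6), and hence $D(q)$.

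(b) Fix a limit plant and put $s_t=\sup_{|x|=1}|F_*^tx|$. This sequence is submultiplicative, so $s_t\ge\rho_*^t$. Inequality (4) implies $(1-q)^\ell s_\ell^2<1$, and thus $(1-q)\rho_*^2<1$.

For the converse, we claim there is a number $Z$ such that every $x$ has either $F_*^Nx=0$ or at most $Z$ zero outputs along its free motion. In (PL) this is immediate from genericity. In (Lin), suppose $A_*^Nx\ne0$. By observability, some component of $CA_*^tx$, $t\ge N$, is a nonzero linear recurrence of order at most $N$. No ratio of its distinct characteristic roots is a root of unity. Schmidt's theorem [20] bounds the number of zeros of such a sequence in terms of $N$ alone. This proves the claim.

If $(1-q)\rho_*^2<1$, choose $\ell\ge N$ with $(1-q)^{\ell-Z}s_\ell^2<1/2$. Each unit vector then satisfies (4) strictly, with $c=1/2$ and some $\varepsilon>0$, and so do nearby vectors. Compactness of the sphere and positive homogeneity give $D(q)$.

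(c) For a linear plant, $S(p)$ makes the infinite-horizon quadratic cost finite, so it is equivalent to stabilizability by a constant gain [2], [3]. For a controllable single-input pair, such a gain exists if and only if $(1-p)\mathcal M(A_*)^2<1$ [4]. Now apply (a). ∎

### B. Failure of separation for smooth systems in Lure form

By Remark 4, $\mathcal R$ is always monotone. The next theorem shows that, up to approximation, smooth Lure plants obey no other constraint.

**Theorem 14.** Let $\mathcal G,\mathcal B\subset(0,1)^2$ be nonempty compact sets, and suppose no point of $\mathcal B$ is at least as large as a point of $\mathcal G$ in both coordinates. Then there is a Lure plant, with dimensions depending on $\mathcal G$ and $\mathcal B$, such that under Assumption 2:

(a) $(A,B,C)$ is minimal. The map $\phi$ is $C^\infty$, tame and globally Lipschitz, vanishes at zero, and satisfies the monotonicity and sector conditions of [1].

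(b) One linear time-invariant controller is robustly stabilizing at every point of $\mathcal G$.

(c) At each point of $\mathcal B$ no controller is stabilizing, with or without finite gain.

The plant emits a few secret signs in each period and resets itself if enough of them are sent back often enough.

*Proof. Constants.* By compactness, choose $\Delta>0$ smaller than every coordinate of every point of $\mathcal G$, such that
$$\max\{p'-p,\ q'-q\}\ge3\Delta\qquad\text{for }(p',q')\in\mathcal G,\ (p,q)\in\mathcal B. \tag{17}$$
Choose $K\ge1$ with $K^2(1-p)(1-q)\ge4$ on $\mathcal B$. Choose $m$ with
$$2K^2e^{-2m\Delta^2}\le\tfrac14,\qquad 2^{-m\Delta}\le\tfrac14,$$
and put $P=2m+1$. Let $\mathcal A$ be the set of pairs $(a,b)\in\{0,1\}^m\times\{0,1\}^m$ whose averages satisfy $\bar a\ge p'-\Delta$ and $\bar b\ge q'-\Delta$ for some $(p',q')\in\mathcal G$. In such a pair both vectors are nonzero.

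*The linear part.* Inputs and outputs have components
$$(r,s,c,W)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^{m\times m}.$$
Each output component is the corresponding component of $\gamma_tu_t-\phi(Cx_t)$ after a pure delay. The delay is $P$ for $r$ and $s$, it is $j$ for $c_j$, and it is $m+1-i$ for $W_{ij}$. Shift registers give a minimal realization, with $B$ and $C$ of full rank.

*The nonlinearity.* Using cutoffs built from $e^{-1/x}$, choose tame smooth functions as follows.

- The functions $\chi,\tau$ have compact support, with $\chi(\vartheta)=\pm2$ and $\tau(\vartheta)=3(\vartheta\mp2)$ on $\pm[1,3]$.
- The function $\omega:\mathbb R^{m\times m}\to[0,1]$ has $\omega(0)=1$ and vanishes unless all entries have modulus below $1$.
- The function $\zeta$ satisfies $0\le\zeta(r)\le|r|$, with $\zeta(r)=0$ for $r\le1/2$ and $\zeta(r)=r$ for $r\ge1$.

Set $\phi=0$ for $r\le1/2$. Otherwise set $\phi(r,s,c,W)=-(r^+,s^+,c^+,0)$, where
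$$g=\prod_{(a,b)\in\mathcal A}\Big[1-\omega\Big(\big(W_{ij}/r-a_ib_j\chi(s_j/r)\big)_{ij}\Big)\Big],$$
$$r^+=K\zeta(r)g,\qquad s_j^+=r^+\tau(s_j/r),\qquad c_j^+=r^+\chi(\tau(s_j/r)).$$

*Proof of (a).* Each component of $\phi$ has the form $\zeta(r)\Theta(s/r,W/r)$. Here $\Theta$ and its gradient are bounded, and each partial derivative vanishes when its own variable is large. So $\phi$ is smooth and has a global Lipschitz constant $L_\phi>0$.

Replacing $(A,\phi)$ by $(A+2L_\phi BC,\ \phi+2L_\phi\,\mathrm{id})$ does not change the plant. Increments of the new nonlinearity satisfy
$$\delta\phi'\,\delta y\ \ge\ L_\phi|\delta y|^2\ \ge\ |\delta\phi|^2/(9L_\phi).$$
This gives the conditions of [1] with $D_1=D_2=I/(10L_\phi)$. We continue with the original representation.

*Proof of (b).* At time $t$, the controller sends in component $W_{ij}$ the $c_j$ component of $\tilde y_{t-(m+i-j)}$, or zero if that time is negative. It sends zero in all other components.

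Let $R_t=r^+(Cx_t)$, and let $w_t$ be the largest disturbance in $[t,t+P]$. Up to errors $O(w_t)$, the vector $Cx_{t+P}$ has components
$$r=R_t,\qquad s=s^+(Cx_t),\qquad W_{ij}=\gamma_{t+m+i}\,\xi_{t+j}\,c_j^+(Cx_t).$$
At these exact values $r^+\le KR_t$. If the pair $\big((\gamma_{t+m+i})_i,(\xi_{t+j})_j\big)$ lies in $\mathcal A$, then $r^+=0$ there, because either $\zeta(r)$ or one factor of $g$ vanishes.

This pair is independent of $R_t$. At a point of $\mathcal G$, Hoeffding's inequality shows that it lies outside $\mathcal A$ with probability at most $2e^{-2m\Delta^2}$. Hence
$$ER_{t+P}^2\le\tfrac12ER_t^2+O(w_t^2).$$
Finally $|\phi(Cx_t)|=O(R_t)$. After the first $P$ steps, the state is a bounded linear combination of values of $\phi$ and disturbances from the preceding $P$ steps. This gives (2).

*Proof of (c).* Fix $(p,q)\in\mathcal B$, a controller and an integer $k_*$. Let the signs $\epsilon_{j,n}$, for $1\le j\le m$ and levels $0\le n\le k_*$, be uniform and independent of each other, of the channels and of the coins. Let later signs be $+1$. Start with all registers empty, except that $y_0$ has
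$$r=1,\qquad s_j=2\sum_{n\ge0}\epsilon_{j,n}3^{-n}.$$
On such expansions $\chi$ returns twice the first sign and $\tau$ deletes it.

Let $\Omega_k$ be the event that, at each of the times $0,P,\dots,kP$, both packets are lost and $g=1$. At time $0$ we have $W=0$, so $g=1$ and $\mathrm{Prob}\,\Omega_0=(1-p)(1-q)$.

Let $k<k_*$. On $\Omega_k$, the output at time $(k+1)P$ has $r=K^{k+1}$ and $\chi(s_j/r)=2\epsilon_{j,k+1}$. The component $c_j$ at time $kP+j$ equals $2K^{k+1}\epsilon_{j,k+1}$.

Condition on the private coins, the channel variables before time $(k+1)P$, the signs of levels at most $k$, and those $\epsilon_{j,k+1}$ for which $\xi_{kP+j}=1$. These data determine whether $\Omega_k$ occurs. On $\Omega_k$ they also determine every control before time $(k+1)P$. Indeed, until then the remaining signs appear in the output only in $s$ at multiples of $P$ and in $c_j$ at times $kP+j$ with $\xi_{kP+j}=0$. All those samples are erased, and $\phi$ does not depend on $c$. So the matrix $W$ at time $(k+1)P$ is determined, while the remaining signs of level $k+1$ are still independent and uniform.

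Let $\bar\gamma$ and $\bar\xi$ be the averages of $(\gamma_{kP+m+i})_i$ and $(\xi_{kP+j})_j$. They are independent of $\Omega_k$. Except with probability $2e^{-2m\Delta^2}\le1/4$,
$$\bar\gamma<p+\Delta,\qquad\bar\xi<q+\Delta. \tag{18}$$
Suppose that $\Omega_k$ and (18) hold and that $g\ne1$ at time $(k+1)P$. Then some $(a,b)\in\mathcal A$ satisfies
$$|W_{ij}/r-2a_ib_j\epsilon_{j,k+1}|<1\qquad\text{for all }i,j.$$
Thus $a_ib_j=1$ exactly when $|W_{ij}|>r$. Since $a$ and $b$ are nonzero, $W$ determines them both. It also specifies the correct sign $\epsilon_{j,k+1}$ for every $j$ with $b_j=1$.

Row $i$ of $W$ is zero if $\gamma_{kP+m+i}=0$, so $\bar a\le\bar\gamma$. For the point $(p',q')$ that places $(a,b)$ in $\mathcal A$, this gives $p'-p<2\Delta$. By (17), $q'\ge q+3\Delta$, and so $\bar b>\bar\xi+\Delta$. Hence $W$ specifies correctly at least $m\Delta$ signs that were never received. This has conditional probability at most $2^{-m\Delta}\le1/4$.

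Given $\Omega_k$, we therefore have $g=1$ at time $(k+1)P$ with probability at least $1/2$. The two channel variables at that time are independent of this event, so
$$\mathrm{Prob}\,\Omega_{k+1}\ge\tfrac12(1-p)(1-q)\,\mathrm{Prob}\,\Omega_k .$$
On $\Omega_{k_*}$, one entry of $x_{k_*P+1}$ equals $K^{k_*+1}$. By the choice of $K$, some choice of the signs gives $E|x_{k_*P+1}|^2\ge2^{k_*}$. All these initial states satisfy $|x_0|^2\le1+9m$, and $k_*$ is arbitrary. So (2) fails. ∎

## IV. Examples

*The plant of [1].* The example in [1] has
$$A=\begin{bmatrix}0&1&0\\0&0&1\\4.6&-3.5&-1\end{bmatrix},\qquad B=C'=\begin{bmatrix}1\\0\\0\end{bmatrix},$$
and a piecewise affine $\phi$ with slope $0.1$ at zero and slope $4.6$ at infinity. It is minimal and belongs to (Lin). Its limit plants have the following data.

| | characteristic polynomial | real root | modulus of complex pair | $\mathcal M$ |
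|---|---|---|---|---|
| $A_0$ | $z^3+1.1z^2+3.6z-4.25$ | $0.821$ | $2.275$ | $5.18$ |
| $A_\infty$ | $z^3+5.6z^2+8.1z+11.5$ | $-4.345$ | $1.627$ | $11.5$ |

Both matrices are nonresonant. A rational root would be a multiple of $1/20$, so both cubics are irreducible, with Galois group $S_3$. Every ratio of distinct roots is then conjugate to one of modulus different from $1$. Theorems 7 and 13 show that this plant can be stabilized, and robustly so, exactly when
$$p>1-11.5^{-2}\approx0.9924,\qquad q>1-\rho_\infty^{-2}\approx0.9470 .$$
In particular, the value $0.3441$ reported in [1] cannot be a valid threshold for the matrices as printed there.

*Stabilization without an observer.* Let $x_{t+1}=F(x_t)+\gamma_tu_t$ and $y_t=x_t$ be scalar, with $F$ bounded, smooth and Lipschitz, and $F(0)=F'(0)=0$. Theorems 7 and 13 give $\mathcal R=(0,1)^2$, however chaotic $F$ may be. Suppose $F$ has a fixed point of slope $\lambda$. A run of $t$ losses multiplies an infinitesimal estimation error there by $\lambda^t$. An observer that is mean square exponentially convergent in the sense of [1] therefore needs $q>1-\lambda^{-2}$, which can be arbitrarily close to $1$.

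*Links that substitute for each other.* In Theorem 14 take
$$\mathcal G=\{(0.01,0.99),(0.99,0.01)\},\qquad\mathcal B=\{(0.98,0.98)\}.$$
By Lemma 8 the plant satisfies $S(0.01)$ and $D(0.01)$. Each link, tested separately, tolerates the loss of 99% of its packets. Yet no controller stabilizes the plant when both links lose 2%. This does not contradict the separation theorem of [1], which assumes an observer.

## V. Conclusion

For globally Lipschitz plants in the classes (An), (Lin) and (PL), finite-gain stabilization over two acknowledged erasure channels splits exactly into a state feedback condition and a zero-state detectability condition. The reason is that these plants can refute a consistent hypothesis only $o(T)$ times in $T$ steps. Smooth Lure plants need not have this property. Their feasible regions can approximate any monotone shape, so acknowledgements alone do not produce separation, and "analytic" cannot be weakened to "smooth" in Theorem 7.

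The controller of Theorem 7 solves nonconvex problems and may be discontinuous, and we make no claim about its efficiency. In class (An), robustness is proved only when the limit at infinity is linear. The plants of Theorem 14 have many loops, and we do not know whether separation can fail with a single scalar nonlinearity.
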